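# The Linear Ordering Problem with Cumulative Costs: a Conditional Factorial Lower Bound and a Subfactorial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Travelling Salesman Problem and the Linear Ordering Problem can be solved in about $2^n$ steps. For the Linear Ordering Problem with Cumulative Costs (LOP-CC) and its bounded version (BLOP-CC), which models power control with interference cancellation, the known exact methods offer no essential worst-case gain over listing all $n!$ permutations.

We prove that listing is essentially optimal for BLOP-CC, under a hypothesis on satisfiability. If feasibility can be decided in time $(n!)^{1-\varepsilon}$, up to polynomial factors, then CNF formulas with $N$ variables and $N^{1+\varepsilon/6}$ clauses of unbounded width can be decided in time $O(2^{(1-\varepsilon/2)N})$. The same follows if LOP-CC can be solved in time $(n!)^{(1-\varepsilon)/2}$.

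We then show that a small tolerance removes the obstacle. For data of polynomial bit length and fixed $\varepsilon>0$, a permutation of cost within a factor $1+\varepsilon$ of the optimum can be found in time $2^{O(n(\log n)^{4/5})}=(n!)^{o(1)}$. For BLOP-CC, this permutation may exceed the bound by the same factor. The algorithm uses a recent theorem of Gaspers on Ring CSPs.

**Key words:** Linear ordering, cumulative costs, fine-grained complexity, approximation schemes, successive interference cancellation.

## 1 Introduction

For many problems over permutations, dynamic programming on subsets replaces the $n!$ candidate solutions by about $2^n$ states [8]. This paper concerns a problem of Bertacco, Brunetta and Fischetti [2] for which no such shortcut has been found.

**Definition 1.1 (LOP-CC).** *An instance consists of a set $V$ of $n$ items with nonnegative rational weights $p_v$ and costs $c_{uv}$. A permutation $\langle k_1,\dots,k_n\rangle$ determines the values*
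$$\alpha_{k_i}=p_{k_i}+\sum_{j>i}c_{k_ik_j}\alpha_{k_j}.$$
*The task is to minimize $\pi=\sum_v\alpha_v$.*

**Definition 1.2 (BLOP-CC).** *The instance also contains a bound $U$, and only permutations with $\alpha_v\le U$ for every $v$ are feasible.*

Both problems were proved $\mathcal{NP}$-hard in [2], and were solved there by integer programming and by enumeration with pruning. Later work includes branch-and-bound [12] and tabu search [6]. To our knowledge, no running time of the form $(n!)^{1-\varepsilon}$ has been proved, either for exact solution or for constant-factor approximation.

We examine both possibilities. Our lower bounds come from an unconditional reduction, combined with the following assumption.

**Hypothesis 1.3.** *For all $\delta,\varepsilon>0$, no algorithm decides in time $O(2^{(1-\varepsilon)N})$ whether a CNF formula with $N$ variables and at most $N^{1+\delta}$ clauses, of unbounded width, is satisfiable.*

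The Exponential Time Hypothesis (ETH) and its strong form were refuted in October 2026, in preprints by OpenAI and by Anthropic; see [7, 11]. Those algorithms apply to formulas of fixed width or of nearly linear length, and we know of no refutation of Hypothesis 1.3. The hypothesis is stronger than the corresponding one for CNF formulas with any number of clauses [5], which is also open [11].

Let $L$ be the binary length of an instance. Our results are as follows.

1. Under Hypothesis 1.3, for every $\varepsilon>0$, feasibility of BLOP-CC cannot be decided in time $(n!)^{1-\varepsilon}L^{O(1)}$, and LOP-CC cannot be solved in time $(n!)^{(1-\varepsilon)/2}L^{O(1)}$ (Corollary 3.7). For BLOP-CC, plain enumeration thus has the best possible exponent, including its leading constant.
2. Both problems can be approximated within a factor $1+\varepsilon$ in time $2^{O(n((\log L)^{4/5}+\log(1/\varepsilon)))}L^{O(1)}$, provided that $U$ is relaxed to $(1+\varepsilon)U$ (Theorem 4.4). This is $(n!)^{o(1)}$ when $L=n^{O(1)}$ and $\varepsilon=n^{-o(1)}$.

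The closest earlier lower bounds are those of Kim and Gonçalves [9] for permutation constraint satisfaction and of Socała [14] for channel assignment. They exclude time $2^{o(n\log n)}$ under ETH, and they do not determine the constant in the exponent. Exponential-time approximation of other ordering problems is studied in [1], and subexponential algorithms for vertex-ordering problems in [15].

Section 2 recalls the application. Section 3 proves the lower bounds, Section 4 gives the approximation scheme, and Section 5 lists what remains open.

It is convenient to read permutations backwards. We write $u\prec v$ if $u$ comes later than $v$ in the permutation, and we put $w_{uv}=c_{vu}$. From now on, "order", "before" and "after" refer to $\prec$. Then
$$\alpha_v=p_v+\sum_{u\prec v}w_{uv}\alpha_u=\sum_{u_1\prec\dots\prec u_r=v}p_{u_1}w_{u_1u_2}\cdots w_{u_{r-1}u_r}.\tag{1}$$
In particular, all values are nondecreasing in the data. A path in (1) is determined by its set of items. Hence, if $\bar w\ge1$ bounds the arc weights, every order satisfies
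$$\pi\le 2^n\bar w^{\,n}\max_v p_v.\tag{2}$$
Logarithms are binary, and $\mathbf 1$ is the all-ones column vector.

## 2 Motivation

A receiver using successive interference cancellation decodes its users one at a time and subtracts each decoded signal. Every user must transmit strongly enough to overcome the users not yet decoded. In the model of [2], $\alpha_v$ is the resulting power of user $v$, and $U$ is the power limit of a terminal. The change of variables given there is invertible when all $p_v$ are positive, as they are in our hard instances. Our lower bound for BLOP-CC therefore applies to that model with arbitrary interference factors.

The model also explains why dynamic programming on subsets fails. The effect of a set of users on the others is a whole vector of interference levels, and this vector depends on the order within the set. Section 3 shows that, at full precision, such vectors can carry almost all of the $n\log n$ bits of the permutation. A transmitter, however, sets its power with limited precision, which is the reason for the relaxation in Section 4.

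## 3 Complexity of exact solution

The reduction runs as follows. We divide the variables of a formula into groups of nearly $\log N$ variables. Each group becomes one item, whose position among a small number of fixed markers encodes an assignment to the group. Encodings of this kind appear in [9, 10, 14].

Recurrence (1) is then made to evaluate a product of matrices. The product yields an integer $P$ that is divisible by a certain number $Q$ exactly when the assignment is satisfying. Since $P$ has only $o(N)$ bits, we can try every multiple $T$ of $Q$ in its range. Finally, the equation $P=T$ is enforced by two upper bounds in BLOP-CC, and by a square in LOP-CC.

Fix $0<\delta<1/3$. Consider a formula with $N$ variables and at most $m=N^{1+\delta}$ clauses, where $N$ is large. Put
$$\ell=\lceil\log N\rceil,\qquad K=\lfloor N^\delta\ell^6\rfloor+1,\qquad d=K^2.$$
Let $D=2^h$ be the largest power of two with $K^3D\le N/\ell^2$. Then $h=(1-3\delta-o(1))\log N$.

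### 3.1 From formulas to matrix products

The first step uses Schuler's width reduction [13].

**Lemma 3.1.** *In time $2^{o(N)}$ one can compute $2^{o(N)}$ formulas such that the given formula is satisfiable if and only if one of them is. Each has at most $N$ variables and at most $m$ clauses. Its clauses have at most $\ell^2$ literals, and each of its variables occurs at most $N^\delta\ell^3$ times.*

*Proof.* Delete tautologies and repeated literals. While some clause has more than $\ell^2$ literals, choose $\ell^2$ of them and branch: either replace the clause by their disjunction, or set them all to false and simplify.

A path of the search tree has at most $m$ steps of the first kind and at most $N/\ell^2$ of the second. It is determined by the positions of the latter, so there are at most $(m+N+1)^{N/\ell^2}=2^{o(N)}$ leaves. At a leaf, at most $N/\ell$ variables occur more than $N^\delta\ell^3$ times. Try all assignments to these variables. □

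**Definition 3.2.** *A* matrix program *of length $k$ and range $D$ consists of disjoint, possibly empty, index sets $V_1,\dots,V_k$ and square matrices of a common dimension,*
$$A_i(x)=E_i+\sum_{v\in V_i}f_v\,g_v(x_v),\qquad x_v\in\{1,\dots,D\}.\tag{3}$$
*Here $f_v$ is a column vector and $g_v(j)$ is a row vector. All entries of $E_i$, $f_v$ and $g_v(j)$ are nonnegative integers. Each coordinate of $g_v(j)$ is either positive for all $j$ or zero for all $j$.*

The next lemma packs many clauses into one coordinate by Chinese remaindering. Packing coordinates and then guessing the value of an inner product is an idea of Williams [16] and Chen [3]. Here we must also ensure that each group of variables contributes a matrix of rank one, because an item carries only one number.

**Lemma 3.3.** *From a formula produced by Lemma 3.1 one can compute, in polynomial time, an integer $Q$ and a matrix program of dimension $d$, length $K$ and range $D$, with $\lceil N/h\rceil$ indices, such that:*

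*(a) $K\log Q=o(N)$;*

*(b) the entries of $E_i$ and $f_v$ lie in $[1,Q]$, and those of $g_v(j)$ lie in $[1,DQ]$;*

*(c) $P(x):=\mathbf 1^{T}A_1(x)\cdots A_K(x)\mathbf 1$ is nondecreasing in every $x_v$;*

*(d) the formula is satisfiable if and only if $Q$ divides $P(x)$ for some $x$.*

*Proof.* After adding dummy variables, divide the variables into $\lceil N/h\rceil$ groups of size $h$. Identify the assignments to group $v$ with the values $x_v\in\{1,\dots,D\}$.

A group meets at most $N^\delta\ell^4$ clauses, and a clause meets at most $\ell^2$ groups. Greedy colouring therefore partitions the groups into sets $V_1,\dots,V_K$ so that every clause meets at most one group in each set. It also partitions the clauses into $K$ classes so that every group meets at most one clause in each class.

Split these classes further, obtaining $r\le K+m/d$ classes of at most $d$ clauses each. Number the clauses of class $j$ as $C_{j1},C_{j2},\dots$. Since $r,d\le N$, we can choose distinct primes $q_1,\dots,q_r\in(N,N^2]$, and they all exceed $d$. Let $Q$ be their product. Then
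$$K\log Q\le 2\ell\,(K^2+m/K)=o(N).$$

For each $j$, prescribe the following residues modulo $q_j$.

- Suppose group $v$ meets $C_{jt}$. Then $f_v$ is the $t$-th unit vector. The vector $g_v(x_v)$ is zero if $x_v$ makes a literal of $C_{jt}$ true, and is the $t$-th unit vector otherwise.
- If $v$ meets no clause of class $j$, then $f_v$ and $g_v(x_v)$ are zero.
- The matrix $E_i$ is diagonal. Its $t$-th diagonal entry is $1$ if $C_{jt}$ exists and meets no group of $V_i$, and is $0$ otherwise.

By the Chinese remainder theorem we may take the entries of $E_i$ and $f_v$ in $[1,Q]$, and those of $g_v(x_v)$ in $[(x_v-1)Q+1,\,x_vQ]$. This gives (b) and (c).

Modulo $q_j$, every $A_i(x)$ is diagonal. The $t$-th diagonal entry of their product is $1$ if $C_{jt}$ exists and is falsified by $x$, and is $0$ otherwise. Thus $P(x)$ is congruent to the number of falsified clauses of class $j$. That number is at most $d<q_j$, which proves (d). □

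### 3.2 From matrix products to orders

Take any matrix program of length $k$ and a nonnegative integer row vector $y_0$. Let $M\ge1$ be an integer bounding all entries of the vectors $g_v(j)$. We build an instance, called the *network* of the program.

There is one *free item* for each index $v$. There are also groups of *markers* $Y_0,\dots,Y_k$, and $I_{ij},O_{ij}$ for $1\le i\le k$ and $1\le j\le D$. Each group has one marker for every coordinate $t$.

The weights $p$ equal $y_0$ on $Y_0$ and are zero elsewhere. The arc weights are listed below, where $v\in V_i$ and $g_v(D+1)=0$. All other arcs have weight zero.

| Arc | Weight |
|---|---|
| $Y_{i-1}[t]\to Y_i[t']$ | $E_i[t,t']$ |
| $Y_{i-1}[t]\to I_{ij}[t]$ | $1$ |
| $I_{i1}[t]\to v$ | $Mf_v[t]$ |
| $I_{ij}[t]\to v$, for $j\ge2$ | $(M^j-M^{j-1})f_v[t]$ |
| $v\to O_{ij}[t]$ | $M^{-j}g_v(j)[t]-M^{-j-1}g_v(j+1)[t]$ |
| $O_{ij}[t]\to Y_i[t]$ | $1$ |

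These weights are nonnegative by the choice of $M$ and the last condition of Definition 3.2.

Fix an order inside each group of markers. Arrange the groups, for $i=1,\dots,k$, as
$$Y_{i-1},\ I_{i1},\ \ I_{i2},O_{i1},\ \ I_{i3},O_{i2},\ \ \dots,\ \ I_{iD},O_{i,D-1},\ \ O_{iD},\ Y_i.\tag{4}$$
An order is *admissible* if it respects (4) and places each $v\in V_i$ after all of $I_{i1}$ and before all of $O_{iD}$. In such an order, let $x_v$ be the largest $j$ for which all of $I_{ij}$ precedes $v$.

Every vector $x$ arises in this way from a *canonical* order. There, $v$ lies in the gap between markers just before $I_{i,x_v+1}$, or just before $O_{iD}$ if $x_v=D$. We write $\alpha(Y_i)$ for the row vector of the values of the markers in $Y_i$.

**Lemma 3.4.** *In every admissible order, for all $i$ and all $v\in V_i$,*
$$\alpha_v\ge M^{x_v}\,\alpha(Y_{i-1})f_v,\qquad \alpha(Y_i)\ge\alpha(Y_{i-1})E_i+\sum_{v\in V_i}\alpha_vM^{-x_v}g_v(x_v).\tag{5}$$
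*Consequently $\alpha(Y_i)\ge y_0A_1(x)\cdots A_i(x)$. These inequalities remain true if further nonnegative arcs are added. Without further arcs, they are equalities in canonical orders.*

*Proof.* Item $v$ follows $I_{i1},\dots,I_{i,x_v}$. It also precedes $O_{i,x_v},\dots,O_{iD}$. For $x_v=D$ this is part of admissibility. For $x_v<D$, item $v$ precedes some marker of $I_{i,x_v+1}$, and (4) applies.

The weights of the arcs from these $I$-groups to $v$ telescope to $M^{x_v}f_v$. The weights of the arcs from $v$ to these $O$-groups telescope to $M^{-x_v}g_v(x_v)$. This gives (5). In a canonical order, no other $I$-marker of level $i$ precedes $v$, and no other $O$-marker of level $i$ follows it, so equality holds. The product formula follows by induction on $i$. □

Admissibility is a list of requirements of the form $u\prec v$. Such requirements can be absorbed into the weights.

**Lemma 3.5.** *Suppose we are given an instance, a list of requirements $u\prec v$, and a rational $H>0$. In polynomial time one can increase the data so that all $p_v$ are positive and:*

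*(a) in an order meeting the requirements, $\pi$ grows by at most $1/4$;*

*(b) in every other order, some value exceeds $H$.*

*Proof.* Add $\eta=1/(4\cdot2^n\bar w^{\,n})$ to every $p_v$. Then, for each requirement $u\prec v$, add $(H+1)/\eta$ to $w_{vu}$. An order meeting the requirements uses none of the altered arcs, so (a) follows from (2) and linearity in $p$. If the requirement $u\prec v$ is violated, then $\alpha_u\ge w_{vu}\,\eta>H$. □

### 3.3 The reduction

**Theorem 3.6.** *Fix $0<\delta<1/3$. From a CNF formula with $N$ variables and at most $N^{1+\delta}$ clauses, one can construct in time $2^{o(N)}$ each of the following collections of instances of length $N^{O(1)}$.*

*(a) Instances of BLOP-CC with at most $(1+o(1))\frac{N}{(1-3\delta)\log N}$ items, such that the formula is satisfiable if and only if one of them is feasible.*

*(b) Instances of LOP-CC with at most $(2+o(1))\frac{N}{(1-3\delta)\log N}$ items, each with a threshold, such that the formula is satisfiable if and only if one of them has optimum at most its threshold.*

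*Proof.* Apply Lemmas 3.1 and 3.3, and consider one of the resulting programs. Put
$$\Gamma=dDQ+1,\qquad R=dQ+NQ\Gamma,\qquad S=dR^K.$$
Then $\log S=o(N)$. We add one coordinate in order to make all row sums equal to $R$:
$$\hat A_i(x)=\begin{pmatrix}A_i(x)&R\mathbf 1-A_i(x)\mathbf 1\\0&R\end{pmatrix}.$$
These matrices again form a matrix program. Indeed, (3) holds with
$$\hat f_v=\binom{f_v}{0},\qquad \hat g_v(j)=\bigl(g_v(j),\ \Gamma-g_v(j)\mathbf 1\bigr),\qquad \hat E_i=\begin{pmatrix}E_i&R\mathbf 1-E_i\mathbf 1-\Gamma\sum_{v\in V_i}f_v\\0&R\end{pmatrix}.$$
By the choice of $\Gamma$ and $R$, every $\hat g_v(j)$ is positive and every $\hat E_i$ is nonnegative.

Let $y_0=(\mathbf 1^T,0)$. The coordinates of $y_0\hat A_1(x)\cdots\hat A_K(x)$ sum to $S$. The first $d$ of them sum to $P(x)$, so the last equals $S-P(x)$. In particular, $0\le P(x)\le S$. For each of the $2^{o(N)}$ multiples $T$ of $Q$ in $[0,S]$, we construct an instance that tests whether $P(x)=T$ for some $x$.

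**(a)** Take the network of $\hat A_1,\dots,\hat A_K$ with $M=\Gamma$. Append two markers $u,u'$ to the sequence (4). Join the first $d$ markers of $Y_K$ to $u$, and the last one to $u'$, by arcs of weight $1$.

Using (2), choose an integer $U\ge S+1$ such that all items other than $u,u'$ have value at most $U-1$ in every order. Set
$$p_u=U-T-\tfrac12,\qquad p_{u'}=U-(S-T)-\tfrac12.$$
Enforce admissibility by Lemma 3.5 with $H=U$.

If $P(x)=T$, the canonical order of $x$ has all values at most $U-\frac14$, so it is feasible. Conversely, a feasible order is admissible. By Lemma 3.4, its vector $x$ satisfies
$$P(x)\le T+\tfrac12,\qquad S-P(x)\le S-T+\tfrac12.$$
Since $P(x)$ is an integer, it equals $T$.

**(b)** Give each index $v$ a copy $v'$, with variable $x'_v$. Consider the program of length $2K+1$ formed by
$$\hat A_1(x),\dots,\hat A_K(x),\quad \begin{pmatrix}\mathbf 1\mathbf 1^T&0\\0&1\end{pmatrix},\quad \begin{pmatrix}A_1(x')&0\\0&1\end{pmatrix},\dots,\begin{pmatrix}A_K(x')&0\\0&1\end{pmatrix}.$$
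Take its network with $M=\mu^2$, where $\mu=4S^3$. Append a marker $u$. Join the first $d$ markers of $Y_{2K+1}$ to $u$ with weight $1$, and the last one with weight $2T$. In a canonical order, $\alpha_u$ equals
$$\Phi(x,x')=P(x)P(x')+2T\,(S-P(x)).$$
Put $\Phi_0=2TS-T^2$, so that $0\le\Phi_0\le S^2$. By Lemma 3.3(c),
$$x'\ge x\quad\Longrightarrow\quad\Phi(x,x')\ge\Phi(x,x)=\Phi_0+(P(x)-T)^2.\tag{6}$$
To force $x'\ge x$, add an arc $v\to v'$ of weight $1/\mu$ for every $v$.

Suppose $P(x)=T$, and take the canonical order with $x'=x$. A path uses at most one new arc. For $v\in V_i$, the powers of $M$ at $v$ and $v'$ cancel, so the paths through $v\to v'$ add to $\alpha_u$ exactly
$$\mu^{-1}\bigl(y_0\hat A_1\cdots\hat A_{i-1}\hat f_v\bigr)\bigl(g_v(x_v)A_{i+1}\cdots A_K\mathbf 1\bigr)\le\mu^{-1}(SQ)(\Gamma S).$$
There are at most $N$ indices $v$, and $NQ\Gamma\le S$. Hence $\alpha_u\le\Phi_0+S^3/\mu=\Phi_0+\frac14$.

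Suppose instead that $P$ never takes the value $T$, and consider any admissible order. If $x'\ge x$, then Lemma 3.4 and (6) give $\alpha_u\ge\Phi_0+1$.

Otherwise $x'_v<x_v$ for some $v$. All entries of the matrices $A_i$ and of the vectors $f_v,g_v$ are at least $1$. Hence (5) gives $\alpha_v\ge M^{x_v}$, and the new arc gives $\alpha_{v'}\ge M^{x_v}/\mu$. By (5) again, the first $d$ markers of the $Y$-group following $v'$ have value at least $M^{x_v-x'_v}/\mu\ge\mu$. This bound propagates to $u$, so once more $\alpha_u\ge\mu\ge\Phi_0+1$.

It remains to make $\alpha_u$ dominate the objective. Using (2), let $Z$ bound the sum of all other values in every order. Multiply the arcs into $u$ by $\Omega=4Z+1$, and apply Lemma 3.5 with $H=\Omega(\Phi_0+1)$. If $P$ takes the value $T$, the optimum is at most
$$\Omega\left(\Phi_0+\tfrac14\right)+Z+\tfrac14=\Omega\left(\Phi_0+\tfrac12\right).$$
Otherwise it is at least $\Omega(\Phi_0+1)$. We take $\Omega(\Phi_0+\frac12)$ as the threshold.

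Both constructions have $O(KDd)=O(N/\ell^2)$ markers. They have $\lceil N/h\rceil$ and $2\lceil N/h\rceil$ free items, respectively, which gives the stated sizes. The number $M^D$ has $O(D\log S)$ bits, so all data have polynomial length. □

**Corollary 3.7.** *Let $0<\varepsilon<1$. Suppose that feasibility of BLOP-CC can be decided in time $(n!)^{1-\varepsilon}L^{O(1)}$, or that LOP-CC can be solved in time $(n!)^{(1-\varepsilon)/2}L^{O(1)}$. Then CNF formulas with $N$ variables and at most $N^{1+\varepsilon/6}$ clauses can be decided in time $O(2^{(1-\varepsilon/2)N})$, and Hypothesis 1.3 fails.*

*Proof.* Apply Theorem 3.6 with $\delta=\varepsilon/6$. Since $\log n!\le n\log N$, either algorithm solves all the instances in total time $2^{(\kappa+o(1))N}$, where
$$\kappa=\frac{1-\varepsilon}{1-\varepsilon/2}<1-\frac\varepsilon2.\qquad\square$$

A weaker assumption suffices to separate exact from approximate solution. By the same computation, an exact algorithm for either problem with running time $(n!)^{o(1)}L^{O(1)}$ would decide formulas with $N^{1+\delta}$ clauses in time $2^{o(N)}$, for every $\delta<1/3$.

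## 4 An approximation scheme

The algorithm cuts the unknown order into $K$ consecutive blocks. It rounds only the numbers passed between blocks, so that errors accumulate over about $K$ steps rather than $n$.

The main difficulty is that every block may contribute to every later item. We guess the solution on a small sample of blocks, and this fixes a scale for each item. Contributions below that scale can be added up by a generating function. Contributions above it are few, and form a sparse constraint system. Apart from the instance data, the notation of this section is independent of Section 3.

We use one external result. A *Ring CSP* has variables with finite domains, and constraints that map assignments of their scopes into a commutative ring. Its *partition function* is the sum, over all assignments, of the product of the constraint values. The *width* of a constraint is the sum of the logarithms of the domain sizes in its scope.

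**Theorem 4.1 (Gaspers [7, Theorem 27]).** *Suppose the constraint widths are at most $B$ and sum to $\Lambda$. After the input has been read, the partition function can be computed deterministically with $2^{O(\Lambda/\sqrt{\log(2+\Lambda/B)})}$ operations. Ring additions, ring multiplications and constraint evaluations count as single operations, and the constant does not depend on the ring.*

The exponent is increasing in both $\Lambda$ and $B$, so upper bounds may be substituted for them.

### 4.1 Blocks and rounding

We treat LOP-CC as the case $U=\infty$, and we assume that $1/\varepsilon$ is a positive integer. Put $b=\log L\ge\log n$. If $n$ is bounded, or $1/\varepsilon>n$, or $b^{4/5}>\frac14\log n$, then enumeration already meets the time bound announced in Section 1. Otherwise set
$$K=\bigl\lceil2^{b^{4/5}}\bigr\rceil,\qquad g=b^{1/5},\qquad\theta=\frac{\varepsilon}{6(K+1)}.$$
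Then $K\le2n^{1/4}$ and, as $n$ is large, $b^2\le\sqrt K$.

Let the grid $G$ consist of $0$ and the integer powers of $1+\theta$ in $[2^{-4nL},2^{4nL}]$. Its elements have polynomial length, and $\log|G|=O(b)$. Let $\operatorname{up}(y)$ be the least element of $G$ that is at least $y$, when one exists.

Add a last item $*$ with $p_*=0$ and $w_{u*}=1$ for all $u$, so that $\alpha_*=\pi$. Consider a partition of $V$ into blocks $V_1,\dots,V_K$ of size at most $\lceil n/K\rceil$, and put $V_{K+1}=\{*\}$.

A *state* of block $s$ consists of an order of $V_s$ and an input $a_v\in G$ for each $v\in V_s$. It determines the numbers
$$\bar\alpha_v=a_v+\sum_{u\in V_s,\ u\prec v}w_{uv}\bar\alpha_u\quad(v\in V_s),\qquad J_{sv}=\sum_{u\in V_s}w_{uv}\bar\alpha_u\quad(v\in V_t,\ t>s).$$
We put $J_{sv}=0$ for all other $v$. We allow only states with $\bar\alpha_v\le(1+\varepsilon)U$ for $v\ne*$. A block has $2^{O(nb/K)}$ states.

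A family of states, one for each block, is *valid* if $a_v\ge p_v+\sum_sJ_{sv}$ for every $v$.

**Lemma 4.2.** *(a) Concatenating the orders of a valid family gives an order with $\pi\le a_*$ and with $\alpha_v\le(1+\varepsilon)U$ for all $v\in V$.*

*(b) If the instance is feasible, with optimum $\mathrm{OPT}$, then some partition has a family with $a_*\le(1+\varepsilon)\mathrm{OPT}$ and*
$$a_v\ge p_v+(1+2\theta)\sum_sJ_{sv},\qquad \operatorname{up}(J_{sv})\le(1+\theta)J_{sv}\qquad\text{for all }s,v.\tag{7}$$

*Proof.* Part (a) follows because $\alpha_v\le\bar\alpha_v$, by induction along the order.

For (b), cut an optimal order into $K$ consecutive blocks. Let $a_v^0$ be $p_v$ plus the contribution to $\alpha_v$ from earlier blocks. Keep the order inside each block and define, one block at a time,
$$a_v=\operatorname{up}\Bigl(p_v+(1+2\theta)\sum_sJ_{sv}\Bigr).$$
Let $\lambda=(1+\theta)(1+2\theta)$, so that $\lambda^{K+1}\le e^{\varepsilon/2}\le1+\varepsilon$. Induction on $s$ gives, for $v\in V_s$,
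$$a_v^0\le a_v\le\lambda^sa_v^0,\qquad\alpha_v\le\bar\alpha_v\le\lambda^s\alpha_v.$$

To justify the rounding in this induction, observe that each number being rounded, and each $J_{sv}$, is between one and two times a sum of path weights from (1). It is therefore zero or lies in $[2^{-3nL},2^{3nL+1}]$. In that range, rounding up costs a factor of at most $1+\theta$. All the claims follow. □

### 4.2 Few contributions are large

Given numbers $m_v\ge0$, call a pair $(s,v)$ *heavy* if $J_{sv}>m_v$, and *light* otherwise. We say that block $s$ *sends* the pair and that the block containing $v$ *receives* it. The next lemma is a sampling argument in the style of Clarkson and Shor [4].

**Lemma 4.3.** *For every family of states there is a set $\mathcal R\subseteq\{1,\dots,K\}$ of size $O(K/g)$ with the following property. Put $m_v=\max_{s\in\mathcal R}J_{sv}$, where an empty maximum is $0$. Then there are $O(gn)$ heavy pairs, and each block sends and receives $O(n/\sqrt K)$ of them.*

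*Proof.* Put each block into $\mathcal R$ independently with probability $1/g$. Let $H_v$ be the number of heavy pairs $(s,v)$. Sort the blocks by decreasing $J_{sv}$. If $H_v\ge j$, then none of the first $j$ blocks was chosen. Hence $\Pr(H_v\ge j)\le(1-1/g)^j$ and $\mathbb E H_v\le g$.

By Markov's inequality and a union bound, each of the following fails with probability at most $1/4$:
$$|\mathcal R|\le 4K/g,\qquad\sum_vH_v\le4g(n+1),\qquad\max_vH_v\le\lceil g\ln(4n+4)\rceil.$$
Fix a set satisfying all three. Each block then receives $O((n/K)\,g\log n)=O(n/\sqrt K)$ heavy pairs.

At most $O(g\sqrt K)=O(K/g)$ blocks send more than $n/\sqrt K$ heavy pairs. Add these blocks to $\mathcal R$. They now send none, and no light pair becomes heavy. □

### 4.3 The algorithm

For a light pair with $m_v>0$, define
$$e_{sv}=\left\lceil\frac{KJ_{sv}}{\theta m_v}\right\rceil\in\{0,\dots,K/\theta\}.$$
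Put $e_{sv}=0$ for all other pairs. The algorithm enumerates the following *guesses*:

1. the partition into blocks, and the value $a_*\in G$;
2. a set $\mathcal R$ of the size allowed by Lemma 4.3, and the states of its blocks, which determine the numbers $m_v$;
3. for $1\le s<t\le K+1$, the number $h_{st}$ of heavy pairs sent from block $s$ to block $t$, subject to the bounds of Lemma 4.3;
4. for every $v$, the total $\tau_v=\sum_se_{sv}\in\{0,\dots,K^2/\theta\}$.

For each guess it builds a Ring CSP. There is a variable $\xi_{st}$ with domain $(V_t\times G)^{h_{st}}$ for each $s<t$. There is one constraint for each block $s$, and its scope consists of the variables having $s$ as an index.

A state of block $s$ is *compatible* with an assignment to this scope if the following conditions hold.

- **(C1)** It is the guessed state, if $s\in\mathcal R$ or $s=K+1$.
- **(C2)** For each $t>s$, the variable $\xi_{st}$ lists, in a fixed order of the items, exactly the pairs $(v,\operatorname{up}(J_{sv}))$ with $v\in V_t$ and $(s,v)$ heavy. In particular, these rounded values exist.
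- **(C3)** For each $v\in V_s$,
$$a_v\ge p_v+\tau_v\frac{\theta m_v}{K}+\sigma_v,$$
where $\sigma_v$ is the sum of the numbers paired with $v$ in the lists $\xi_{rs}$, $r<s$.

The value of the constraint is the polynomial
$$\sum_{\text{compatible states}}\ \prod_v z_v^{e_{sv}}$$
in indeterminates $z_v$. (Recording additive quantities in exponents is a standard device, also used in [7].) We compute modulo the monomials $z_v^{\tau_v+1}$ and modulo $2^\nu$. Here $\nu=O(nb)$ is chosen so that $2^\nu$ exceeds the number of families.

A guess is *successful* if the coefficient of $\prod_vz_v^{\tau_v}$ in the partition function is nonzero. The algorithm takes a successful guess with the least $a_*$. It then fixes the states of the blocks one at a time, each time keeping this coefficient nonzero. It returns the concatenated order.

**Theorem 4.4.** *Given an instance of LOP-CC, or a feasible instance of BLOP-CC, and a positive integer $1/\varepsilon$, one can find deterministically an order with $\pi\le(1+\varepsilon)\mathrm{OPT}$ in time*
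$$2^{O\left(n\left((\log L)^{4/5}+\log(1/\varepsilon)\right)\right)}L^{O(1)}.$$
*For BLOP-CC, the order satisfies $\alpha_v\le(1+\varepsilon)U$ for every $v\in V$.*

*Proof.* By (C2), a family of states is compatible with at most one assignment $\xi$. The coefficient in question therefore counts the compatible families with $\sum_se_{sv}=\tau_v$ for all $v$. Every contribution in (C3) has been rounded upwards, so each counted family is valid. This holds whatever the numbers $m_v$ are.

Now take the family of Lemma 4.2(b), choose $\mathcal R$ by Lemma 4.3, and consider the corresponding guess. Rounding the light contributions to $v$ adds at most $\theta m_v\le\theta\sum_sJ_{sv}$. Rounding the heavy ones adds at most $\theta\sum_sJ_{sv}$. Hence (7) implies (C3), and this guess is successful. The guarantees now follow from Lemma 4.2(a).

We turn to the running time. The logarithms of the numbers of choices in the four parts of a guess are, respectively,
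$$O(n\log K+b),\qquad O(K+nb/g),\qquad O(K^2\log n),\qquad O(n\log(K/\theta)).$$
Each is $O(n(b^{4/5}+\log(1/\varepsilon)))$. A ring operation takes time $(K/\theta)^{O(n)}L^{O(1)}$, which is within the stated bound.

An entry of a list has width $O(b)$. By Lemma 4.3, the constraints have width $O(nb/\sqrt K)=O(n)$, and their total width is $O(gnb)$. Their tables can thus be computed with $2^{O(n)}L^{O(1)}$ operations, by running through the states. Theorem 4.1 computes the partition function with a number of operations whose logarithm is
$$O\!\left(\frac{gnb}{\sqrt{\log(2+g\sqrt K)}}\right)=O\!\left(\frac{nb^{6/5}}{b^{2/5}}\right)=O(nb^{4/5}).$$
Recovering the states requires only $K\,2^{O(nb/K)}$ further computations of this kind. □

When the ratio between the largest and smallest power is moderate, there is a faster algorithm that does not need Theorem 4.1.

**Corollary 4.5.** *For feasible instances of BLOP-CC with $0<U\le\rho\min_vp_v$, where $\rho\ge2$, the guarantees of Theorem 4.4 can be achieved in time $(\varepsilon^{-1}\log n\log\rho)^{O(n)}L^{O(1)}$. For $\rho=n^{O(1)}$ and fixed $\varepsilon$, this is $2^{O(n\log\log n)}L^{O(1)}$.*

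*Proof.* Again we may assume that $n$ is large and $1/\varepsilon\le n$. Take $K=\lceil\log n\rceil$ and define $\theta$ as before; Lemma 4.2 is unaffected. In the family of Lemma 4.2(b), every $a_v$ lies between $\min_{u\in V}p_u$ and $2nU$. It therefore has $O(\theta^{-1}\log(n\rho))$ possible values.

Guess the partition, all inputs $a_v\ge p_v$, and the totals $\tau_v$. Each block now has at most $\lceil n/K\rceil!=2^{O(n)}$ states. Use no sample, and put $m_v=a_v-p_v$ and all $h_{st}=0$. As before, every counted family is valid.

For the family of Lemma 4.2(b), all pairs are light by (7), and (C3) holds because
$$\sum_sJ_{sv}+\theta m_v\le\Bigl(\frac1{1+2\theta}+\theta\Bigr)m_v\le m_v.$$
All variables of the Ring CSP have one-element domains. Its partition function is thus a product of $K+1$ polynomials, which we compute directly. □

## 5 Conclusions

Under Hypothesis 1.3, exact solution of BLOP-CC takes $(n!)^{1-o(1)}$ time in the worst case, so no pruning rule or formulation can improve on the exponent of enumeration. For data of polynomial length, relaxing the cost and the bound by any fixed factor above one lowers the time to $(n!)^{o(1)}$.

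These are worst-case asymptotic results. The hard instances use numbers with polynomially many bits and are not meant to resemble measured radio channels. We make no claim that the approximation scheme is practical.

Two questions remain open. For unbounded LOP-CC, our conditional lower bound is only $(n!)^{1/2-o(1)}$, because forming the square in (6) requires two copies of the assignment; the true exponent is undetermined. We also do not know whether an approximation scheme can run in time $2^{O(n)}$ on all instances of polynomial length.
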